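# The Minimax Preliminary Test in ULAN Models Accepts on Infinitely Many Shells with Doubling Radii

Claude

*Autonomous unpublished manuscript*

*Abstract:* A preliminary test estimator chooses between a constrained and an unconstrained estimator according to the outcome of a test. In uniformly locally asymptotically normal (ULAN) models, efficient estimators are usually combined with the most stringent chi-square test. We ask which test of asymptotic level $\alpha$ minimizes the worst-case asymptotic mean square error of the resulting estimator. For every level and every number $d$ of restrictions, the answer is asymptotically unique, and it is never the chi-square test. The optimal test accepts the constraint on a ball and on infinitely many concentric shells. We prove that the $j$th shell has radius $\rho2^j+o(1)$ for some $\rho>0$, and we find its exact asymptotic width. As $d$ grows, the minimax excess risk over the unconstrained estimator is $(\sqrt e/2)^{d/2+o(d)}$, which is exponentially smaller than that of the chi-square test.

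*Key words and phrases:* Least favourable prior, Le Cam's asymptotic theory, Minimax risk, Preliminary test estimation, Total positivity.

## 1. Introduction

Since Bancroft (1944), a standard way to use a doubtful restriction $\theta\in\Theta_0$ has been to test it first. Given an unconstrained estimator $\hat\theta_{\rm U}$, a constrained estimator $\hat\theta_{\rm C}$ and a test $\phi_n$ that equals one when the restriction is rejected, the preliminary test estimator (PTE) is
$$
\hat\theta_{\rm PTE}=\phi_n\hat\theta_{\rm U}+(1-\phi_n)\hat\theta_{\rm C}.\tag{1.1}
$$
See Giles and Giles (1993) and Saleh (2006) for surveys. Paindaveine, Rasoafaraniaina and Verdebout (2019) developed an asymptotic theory of (1.1) in ULAN models. They computed its asymptotic mean square error when both estimators are efficient and $\phi_n$ is the locally asymptotically most stringent test. The optimality of that test concerns power, however, whereas (1.1) is judged by its estimation error. This raises the question of which level-$\alpha$ test is best in (1.1).

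Most work on the choice of the test keeps the usual critical region and tunes the critical value; see Sawa and Hiromatsu (1973), Brook (1976) and Magnus (1999). Among the papers allowing general regions, Roehrig (1984) derived Bayes rules under conjugate priors, and Droge (1998) studied minimax regret. Kempthorne (1984) showed that every rule selecting among least squares fits is admissible within the class of such rules, so that admissibility cannot single out a test. If estimators other than (1.1) are allowed, PTEs can be improved by shrinkage (Sclove, Morris and Radhakrishnan, 1972). Minimax estimation subject to good performance on a submodel was studied in that larger class by Hodges and Lehmann (1952), Bickel (1983, 1984) and Armstrong, Kline and Sun (2023). We keep the form (1.1), as one must when the reported fit has to be one of the two standard fits.

To our knowledge, the minimax test of a given level has not been determined, even for a single restriction in a Gaussian model. We show that it is unique and that its acceptance region has infinitely many components. Our main result describes the positions and widths of these components. We also quantify the loss incurred by the chi-square test when there are many restrictions.

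Section 2 gives the assumptions and the criterion. Section 3 states the results, and Section 4 specializes them to two models. All proofs are in the appendix.

## 2. ULAN models and the choice of the preliminary test

Let $\{{\rm P}^{(n)}_\theta:\theta\in\Theta\}$ be a sequence of models, with $\Theta\subset\mathbb R^p$ open. Let $\Theta_0=\mathcal M(\Upsilon)\cap\Theta$, where $\mathcal M(\Upsilon)$ is the column space of a full-rank $p\times r$ matrix $\Upsilon$, and put $d=p-r\ge1$. We fix $\theta\in\Theta_0$ and $\alpha\in(0,1)$, and write $\theta_n=\theta+n^{-1/2}\tau$. Of the ULAN property, we only need the following part.

**Assumption A.** There is a positive definite matrix $\Gamma$ such that, under ${\rm P}^{(n)}_\theta$ and for every $\tau\in\mathbb R^p$,
$$
\log\frac{d{\rm P}^{(n)}_{\theta_n}}{d{\rm P}^{(n)}_\theta}=\tau'\Delta^{(n)}-\tfrac12\tau'\Gamma\tau+o_{\rm P}(1),\qquad \Delta^{(n)}\xrightarrow{\mathcal D}\mathcal N(0,\Gamma).
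$$

**Assumption B.** The estimators are efficient: under ${\rm P}^{(n)}_\theta$,
$$
\sqrt n(\hat\theta_{\rm U}-\theta)=\Gamma^{-1}\Delta^{(n)}+o_{\rm P}(1),\qquad
\sqrt n(\hat\theta_{\rm C}-\theta)=\Upsilon(\Upsilon'\Gamma\Upsilon)^{-1}\Upsilon'\Delta^{(n)}+o_{\rm P}(1).
$$
Moreover, $Q^{(n)}\ge0$ is a statistic such that $Q^{(n)}=n\|\Gamma^{1/2}(\hat\theta_{\rm U}-\hat\theta_{\rm C})\|^2+o_{\rm P}(1)$.

The most stringent test rejects when $Q^{(n)}>t_\alpha^2$, where $t_\alpha^2$ is the $(1-\alpha)$-quantile of $\chi^2_d$. We compare it with all $\{0,1\}$-valued tests $\phi_n$, possibly using an independent randomization, that have asymptotic level $\alpha$ in the sense that $\limsup_n{\rm P}^{(n)}_\theta[\phi_n=1]\le\alpha$. The criterion is
$$
{\rm AMSE}^{\rm s}_{\theta,\tau}(\hat\theta_{\rm PTE})=\lim_{M\to\infty}\limsup_{n\to\infty}{\rm E}_{\theta_n}\Big[\min\big(M,\,n\|\Gamma^{1/2}(\hat\theta_{\rm PTE}-\theta_n)\|^2\big)\Big].
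$$
When the estimator has a weak limit, this is the scalar criterion of Paindaveine et al. (2019). Its value for $\hat\theta_{\rm U}$ is $p$.

The corresponding Gaussian problem is as follows. Let $X\sim\mathcal N(\delta,I_d)$, and let $\psi(X)\in[0,1]$ be the probability of accepting the constraint $\delta=0$. The *excess risk* of $\psi$ is
$$
\mathcal E_\psi(\delta)={\rm E}_\delta\big[\psi(X)(\|\delta\|^2-\|X-\delta\|^2)\big]={\rm E}_\delta\big[\psi(X)(2\delta'X-\|X\|^2)\big],\tag{2.1}
$$
and the minimax excess risk is
$$
v=v(d,\alpha)=\inf\Big\{\sup_\delta\mathcal E_\psi(\delta):{\rm E}_0[\psi(X)]\ge1-\alpha\Big\}.\tag{2.2}
$$
We write $v_\chi=v_\chi(d,\alpha)$ for the maximal excess risk of the chi-square test $\psi(x)=\mathbb I[\|x\|\le t_\alpha]$.

## 3. Asymptotic results

Our first result identifies the optimal test.

**Theorem 1.** *Let $d\ge1$ and $\alpha\in(0,1)$.*

*(i) We have $v>0$, and (2.2) has a minimizer $\psi^*$ that is unique up to null sets. It has size exactly $\alpha$, and $\psi^*(x)=\mathbb I[\|x\|\in A]$, where*
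$$
A=[0,b_0]\cup\bigcup_{j\ge1}[a_j,b_j],\qquad 0<b_0<a_1<b_1<a_2<\cdots\to\infty.
$$
*In particular, $v<v_\chi$.*

*(ii) Under Assumptions A and B, every test of asymptotic level $\alpha$ satisfies*
$$
\sup_\tau{\rm AMSE}^{\rm s}_{\theta,\tau}(\hat\theta_{\rm PTE})\ge p+v.
$$
*Equality holds if and only if ${\rm P}^{(n)}_\theta[\phi_n\ne\phi_n^*]\to0$, where $\phi_n^*=\mathbb I[\sqrt{Q^{(n)}}\notin A]$.*

The set $A$ depends only on $d$ and $\alpha$, so the same test is optimal at every point of $\Theta_0$ where the assumptions hold. One may also reject whenever $Q^{(n)}>M_n$, with $M_n\to\infty$, without losing optimality. The modified test is consistent against every fixed alternative under which ${\rm P}[Q^{(n)}>M_n]\to1$.

The shells have a simple explanation. By (2.1), accepting is profitable at $\delta$ whenever $\|X\|>2\|\delta\|$. A thin shell placed at twice the least favourable distance therefore lowers the peak of the risk. It also creates a new peak near its own radius, which calls for another shell twice as far out. This argument does not rule out several interleaved chains of shells, or shells that become ever more closely spaced. Our main result shows that neither occurs.

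**Theorem 2.** *For every $d\ge1$ and $\alpha\in(0,1)$, there is $\rho=\rho(d,\alpha)>0$ such that, as $j\to\infty$,*
$$
a_j=\rho\,2^j+o(1)\qquad\text{and}\qquad b_j-a_j\sim\frac{\sqrt{2\pi}\,v}{a_j^2}.
$$
*Moreover, as $\|\delta\|\to\infty$,*
$$
\mathcal E_{\psi^*}(\delta)=v\exp\Big(-\tfrac12\min_j(\|\delta\|-a_j)^2\Big)+o(1),
$$
*and for every large $j$ the maximum $v$ is attained on a sphere of radius $a_j+o(1)$.*

Thus the risk of the optimal PTE does not converge to $p$ far from the constraint, as the risk of the classical PTE does. It returns to its maximum once per doubling of the distance.

Our last result compares the two tests when there are many restrictions. The limit in $d$ is taken after the limit in $n$.

**Theorem 3.** *For fixed $\alpha\in(0,1)$,*
$$
\lim_{d\to\infty}v(d,\alpha)^{2/d}=\frac{\sqrt e}{2}=0.824\ldots,\qquad
\liminf_{d\to\infty}v_\chi(d,\alpha)^{2/d}\ge\frac{2e^{1/4}}{3}=0.856\ldots
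$$

The ratio $v_\chi/v$ therefore grows at least exponentially in $d$. The proof exhibits an explicit randomized test that attains the optimal exponent. This is a comparison of excess risks, and we do not claim that the difference $v_\chi-v$ is numerically large. We have no closed form for $v$ or $\rho$.

## 4. Two specific models

### 4.1 Simple linear regression

Let $Y_i=\beta_1+\beta_2x_i+\epsilon_i$, with independent $\mathcal N(0,\sigma^2)$ errors and known $\sigma$, and consider the constraint $\beta_2=0$. Take as loss $\sigma^{-2}$ times the sum of squared errors of the fitted means. Then (2.2), with $d=1$, is the exact finite-sample problem, and $X$ is the standardized least squares slope. At every sample size, the minimax level-$\alpha$ rule drops the regressor when $|X|\in A$. In particular, it drops the regressor for some arbitrarily significant values of the slope.

### 4.2 Multisample covariance matrices

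Consider $m$ independent centred Gaussian samples in $\mathbb R^k$, with sizes $n_i$ such that each $n_i/n$ has a positive limit. Let $S_i$ be their empirical covariance matrices and $S$ the pooled one. For the constraint of equal covariance matrices, Assumptions A and B hold with these estimators and with
$$
Q^{(n)}=\tfrac12\sum_{i=1}^mn_i\,{\rm tr}\big[(S^{-1}S_i-I_k)^2\big],\qquad d=\tfrac12(m-1)k(k+1).
$$
The asymptotically minimax rule pools the samples when $\sqrt{Q^{(n)}}\in A$. By Theorem 3, the usual pooling rule multiplies the maximal excess risk by a factor that is exponential in $mk^2$ when $d$ is large.

## Appendix: Proofs

The proofs combine minimax duality with zero counting in the manner of Karlin (1968). We also use Stieltjes' equations for the zeros of Hermite polynomials (Szegő, 1975, Section 6.7) and an elementary version of the restricted range inequalities of Mhaskar and Saff (1984). Except in the proof of Theorem 3, constants $C$ may depend on $d$ and $\alpha$ and may change from line to line. Zeros are counted with multiplicity.

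We use two classical facts (Pólya and Szegő, 1976, Part V). A real entire function has no more positive zeros than its Taylor coefficients have sign changes (Descartes' rule). A nonzero sum $\sum_jp_j(x)e^{c_jx}$, with distinct real $c_j$ and real polynomials $p_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros.

### A.1 Preliminaries

For $\omega$ uniform on the unit sphere of $\mathbb R^d$, put
$$
K(z)=K_d(z)={\rm E}[e^{z\omega_1}]=\sum_{k\ge0}\kappa_kz^{2k},\qquad \kappa_0=1,\quad\kappa_{k-1}=2k(2k+d-2)\kappa_k.
$$
Then $K''+(d-1)K'/z=K$, and $0\le K'\le K$ on $[0,\infty)$. When $\|\delta\|=s$, the density of $\|X\|$ is $f_s(t)=e^{-s^2/2}K(st)f_0(t)$, with $f_0(t)\propto t^{d-1}e^{-t^2/2}$. Write $\mathcal Lu(t)=2tu'(t)-t^2u(t)$. For radial $\psi$, (2.1) becomes
$$
\mathcal E_\psi(s)=e^{-s^2/2}\int_0^\infty\psi(t)\,\mathcal L[K(s\,\cdot)](t)\,f_0(t)\,dt.\tag{A.1}
$$
This is an even entire function of $s$. Taking $\delta=se_1$ in the Gaussian integral (2.1) gives
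$$
|\mathcal E_\psi(s)|\le C(1+|s|^2)e^{({\rm Im}\,s)^2/2},\qquad s\in\mathbb C.\tag{A.2}
$$

Let $w>0$ and $B=\bigcup_{i=0}^{J-1}[a_i,b_i]$, where for the moment $0=a_0<b_0\le a_1\le\dots\le b_{J-1}$ are arbitrary. Integration by parts gives
$$
\int_0^\infty(wu-\mathbb I_B\,\mathcal Lu)f_0\,dt=\int uf_0\,d\mu_{w,B}.\tag{A.3}
$$
Here $\mu_{w,B}$ has density $w+(2d-t^2)\mathbb I_B(t)$, together with masses $2a_i$ at the $a_i$ and $-2b_i$ at the $b_i$. Let $a_i'$ be the point of $[a_i,b_i]$ closest to $\sqrt{2d+w}$. Then
$$
\Pi(t)=\prod_{i=0}^{J-1}(t^2-a_i'^2)(t^2-b_i^2)\qquad\text{satisfies}\qquad\Pi\,d\mu_{w,B}\ge0.\tag{A.4}
$$
We say that a measure has at most $m$ sign changes if $(0,\infty)$ splits into $m+1$ possibly degenerate intervals on each of which it has one sign. In this sense $\mu_{w,B}$ has at most $2J$ sign changes.

Part (i) of the next lemma is the usual variation diminishing property.

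**Lemma 1.** *Let $\mu\ne0$ be a signed measure on $(0,\infty)$ with finite exponential moments of all orders and at most $m$ sign changes. Put $u(s)=\int K(st)\,d\mu(t)$.*

*(i) The function $u$ has at most $m$ positive zeros.*

*(ii) If $\mu$ is carried by $(0,T]$ and $u$ has positive zeros $z_1,\dots,z_m$, then $u(s)=\pm H(s)\prod_k(s^2-z_k^2)$, where $H>0$ and $0\le H'\le TH$ on $[0,\infty)$.*

**Proof.** Both claims are clear for $m=0$. Suppose that $u(z)=0$ with $z>0$, and put $M(t)=\int_{(t,\infty)}K(zx)\,d\mu(x)$. The differential equation for $K$ gives
$$
\partial_t\frac{K(st)}{K(zt)}=\frac{s^2-z^2}{t^{d-1}K(zt)^2}\int_0^tK(sx)K(zx)x^{d-1}dx.
$$
Since $u(s)=\int_0^\infty M(t)\,\partial_t\{K(st)/K(zt)\}\,dt$, we obtain
$$
u(s)=(s^2-z^2)\int_0^\infty K(sx)g(x)\,dx,\qquad g(x)=x^{d-1}K(zx)\int_x^\infty\frac{M(t)\,dt}{t^{d-1}K(zt)^2}.
$$
The function $M$ has at most $m+1$ monotone pieces and vanishes at both $0$ and $\infty$. It therefore has at most $m-1$ sign changes, and so does $g$. The measure $g(x)dx$ is nonzero and inherits the moment and support conditions. The result follows by induction. $\square$

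We also need a lower bound for $v$. As in Roehrig (1984), take a normal prior, here $\delta\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=1+1/d$. The average of $\mathcal E_\psi$ is
$$
\frac{\sigma^2-1}{\sigma^2+1}\,{\rm E}[\psi(X)\|X\|^2],\qquad X\sim\mathcal N(0,(1+\sigma^2)I_d).
$$
By the Neyman–Pearson lemma, the chi-square test minimizes this quantity under the level constraint. Hence
$$
v\ge{\rm P}\big[\chi^2_{d+2}\le t_\alpha^2/(2+1/d)\big]>0.\tag{A.5}
$$

### A.2 Duality and proof of Theorem 1

For $R\in(t_\alpha,\infty]$, let $\Psi_R$ be the set of those $\psi$ with ${\rm E}_0[\psi]\ge1-\alpha$ that vanish for $\|x\|>R$. Let $v_R\ge v$ be the minimax value over $\Psi_R$. For a measure $\pi$ on $[0,\infty)$ of mass at most one, define the entire functions
$$
h(t)=\int K(st)e^{-s^2/2}d\pi(s),\qquad G=\mathcal Lh.
$$
We regard $\pi$ also as a rotation-invariant measure on $\mathbb R^d$. For $\psi\in\Psi_R$ and $\lambda\ge0$,
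$$
\sup_\delta\mathcal E_\psi\ \ge\int\mathcal E_\psi\,d\pi={\rm E}_0[\psi(X)G(\|X\|)]\ \ge\ \lambda(1-\alpha)-\int_0^R(\lambda-G)_+f_0\,dt=:\mathcal D_R(\pi,\lambda).\tag{A.6}
$$
Fubini's theorem applies because the negative part of the integrand in (2.1) is at most $\|X-\delta\|^2$. We call $(\pi,\lambda)$ a *certificate* for $R$ if $\mathcal D_R(\pi,\lambda)=v_R$.

**Lemma 2.** *(i) For each $R\in(t_\alpha,\infty]$ there are a certificate and a unique minimizer $\psi_R$. For any certificate, $\lambda>0$, ${\rm E}_0[\psi_R]=1-\alpha$ and $\psi_R(t)=\mathbb I[G(t)<\lambda,\ t\le R]$ almost everywhere. Moreover, $\pi$ is a probability measure carried by the zeros of $F_R=v_R-\mathcal E_{\psi_R}$.*

*(ii) Let $R_k\to R$, and let $(\pi_k,\lambda_k)$ be certificates for $R_k$. Along a subsequence they converge vaguely to a certificate for $R$, and $G_k\to G$, $F_{R_k}\to F_R$ locally uniformly on $\mathbb C$.*

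**Proof.** The set $\Psi_R$ is weak\* compact and $\psi\mapsto\sup\mathcal E_\psi$ is lower semicontinuous, so a minimizer exists. Averaging over rotations shows that it can be taken radial.

Let $R<\infty$. Then $\mathcal E_\psi(s)\to0$ as $s\to\infty$, so the bilinear form $\int\mathcal E_\psi\,d\pi$ is separately continuous for the weak\* and vague topologies. The minimax theorem (Sion, 1958) provides $\pi$ such that $\min_{\psi\in\Psi_R}{\rm E}_0[\psi G]=v_R$. Since $R>t_\alpha$, the level constraint can be met strictly, and so it has a Lagrange multiplier $\lambda\ge0$. The pair $(\pi,\lambda)$ is a certificate.

Now let $R_k\to R\le\infty$, and fix $R'\in(t_\alpha,R)$. For large $k$,
$$
0<\lambda_k(1-\alpha)-\int_0^{R'}(\lambda_k-G_k)f_0\,dt.
$$
The $G_k$ are uniformly bounded on $[0,R']$, so $(\lambda_k)$ is bounded. Pass to a subsequence along which $\lambda_k\to\lambda$, $\pi_k\to\pi$ vaguely, and radial minimizers converge weak\* to some $\psi\in\Psi_R$. The factor $e^{-s^2/2}$ ensures that $G_k\to G$ locally uniformly. By Fatou's lemma and (A.6),
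$$
\limsup v_{R_k}\le\mathcal D_R(\pi,\lambda)\le v_R\le\sup\mathcal E_\psi\le\liminf v_{R_k}.
$$
Thus $(\pi,\lambda)$ is a certificate and $\psi$ is a minimizer. In particular, there is a certificate for $R=\infty$.

For any certificate, $\lambda\ge v_R>0=G(0)$, so the set $\{G=\lambda\}$ is discrete. Every minimizer gives equality throughout (A.6), which proves (i). The convergence of $F_{R_k}$ follows from weak\* convergence and (A.2). $\square$

**Proof of Theorem 1.** (i) Apply Lemma 2 with $R=\infty$, and let $A$ be the closure of $\{t\ge0:G(t)<\lambda\}$. It is a locally finite union of nondegenerate intervals, and it contains $0$. By (2.1),
$$
s^2\int_Af_s(t)\,dt\le v+d\qquad\text{for all }s,\tag{A.7}
$$
so $A$ contains no half-line. If $\pi$ were carried by some $[0,S]$, then $G(t)\le(2St-t^2)h(t)<0$ for $t>2S$, and $A$ would contain a half-line. Hence $\pi$ has unbounded support. Since $\mathcal E_{\psi^*}=v$ on this support, $\mathcal E_{\psi^*}$ does not tend to zero, and $A$ is unbounded. It follows that $A$ has infinitely many components.

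(ii) Let $O$ be an orthogonal matrix whose first $r$ columns span $\mathcal M(\Gamma^{1/2}\Upsilon)$. Split $O'\Gamma^{-1/2}\Delta^{(n)}$ into $(W_n,X_n)$ and $O'\Gamma^{1/2}\tau$ into $(\eta,\delta)$, both in $\mathbb R^r\times\mathbb R^d$. By Assumption B and contiguity, the loss $n\|\Gamma^{1/2}(\hat\theta_{\rm PTE}-\theta_n)\|^2$ equals
$$
\|W_n-\eta\|^2+\|X_n-\delta\|^2+(1-\phi_n)(\|\delta\|^2-\|X_n-\delta\|^2)+o_{\rm P}(1)
$$
under ${\rm P}^{(n)}_{\theta_n}$. Every subsequence has a further subsequence along which $(W_n,X_n,\phi_n)$ converges weakly under ${\rm P}^{(n)}_\theta$, to $(W,X,\phi)$ say. The function $\psi(x)={\rm P}[\phi=0\mid X=x]$ belongs to $\Psi_\infty$.

By Le Cam's third lemma, when $\eta=0$ the limit law under ${\rm P}^{(n)}_{\theta_n}$ has density $e^{\delta'X-\|\delta\|^2/2}$ with respect to that of $(W,X,\phi)$. Hence ${\rm AMSE}^{\rm s}_{\theta,\tau}\ge p+\mathcal E_\psi(\delta)$, which gives the lower bound.

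Equality forces $\psi=\psi^*$, that is, $\phi=1-\psi^*(X)$ almost surely, for every such limit. Since the boundary of $A$ is discrete, this gives ${\rm P}^{(n)}_\theta[\phi_n\ne\phi_n^*]\to0$. Conversely, the latter condition, contiguity and the continuous mapping theorem give ${\rm AMSE}^{\rm s}_{\theta,\tau}=p+\mathcal E_{\psi^*}(\delta)$ for every $\tau$. $\square$

### A.3 Proof of Theorem 2

Write $F=F_\infty$ and $\mathcal E=\mathcal E_{\psi^*}$. We will bound the atoms of $\pi$ in terms of the shells (Lemma 4), and the shells in terms of the atoms (Lemma 5). Both bounds have errors of order $\sqrt j$ at index $j$. Lemma 6 shows that these errors are negligible. We start by finding truncated problems in which $G-\lambda$ has as many zeros as possible.

**Lemma 3.** *There are arbitrarily large finite $R$ having a certificate such that $\pi$ consists of $N$ atoms in $(0,\infty)$, for some finite $N$, and $G-\lambda$ has exactly $2N$ positive zeros, all simple.*

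**Proof.** Let $M(R)$ be the number of components of the support of $t\mapsto\psi_R(t)$. Take $R<\infty$. We have $F_R\ge0$, $F_R(0)>0$ and $F_R(s)\to v_R$ as $s\to\infty$. So $\pi$ has finitely many atoms $0<s_1<\dots<s_N$, each of them a multiple zero of $F_R$. By (A.1), (A.3) and Lemma 1, $F_R$ has at most $2M(R)$ positive zeros. Thus $N\le M(R)$.

Put $q_j=\pi(\{s_j\})e^{-s_j^2/2}$. For $k\ge1$, the coefficient of $t^{2k}$ in $G$ is
$$
2k\kappa_k\sum_{j=1}^Nq_j(2s_j^2-2k-d+2)s_j^{2k-2}.
$$
As a function of a real variable $k$, the sum has at most $2N-1$ zeros. By Descartes' rule, $G-\lambda$ has at most $2N$ positive zeros. It is negative near $0$ and near $\infty$, so it changes sign $2L$ times for some $L\le N$. Clearly $M(R)\le L+1$.

Suppose that the lemma fails. Then $L<N$ for all finite $R\ge R_0$. For such $R$ we get $N=M(R)$, so $F_R$ has exactly $2M(R)$ positive zeros. These zeros stay bounded when $R$ does. Lemma 2(ii) and Hurwitz's theorem then show that $M$ is upper semicontinuous on $[R_0,\infty)$.

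On the other hand, strict signs of $G-\lambda$ at finitely many points persist under the convergence in Lemma 2(ii). Hence $M$ is lower semicontinuous on $[R_0,\infty]$. It is therefore constant on $[R_0,\infty)$, and $M(\infty)$ is finite. This contradicts Theorem 1. $\square$

From now on, $a_j$ and $b_j$ denote the sequences of the next lemma. We will see that they agree with those of Theorem 1 for large $j$, up to a shift of the index. Such a shift only affects the value of $\rho$.

**Lemma 4.** *There are a certificate for $R=\infty$ and sequences $0<s_1<s_2<\cdots\to\infty$ and $0=a_0<b_0\le a_1\le b_1\le\cdots\to\infty$ with the following properties. The measure $\pi$ is carried by $\{s_j\}$, and $A=\bigcup_j[a_j,b_j]$ up to a null set. For $j\ge1$, we have $F(s_j)=0$, $G(a_j)=\lambda$ and $G'(a_j)\le0$. Finally,*
$$
2s_j^2\le\sum_{i\le J,\ i\ne j}\frac{4s_j^2}{s_j^2-s_i^2}+s_ja_J+d+3,\qquad1\le j\le J.\tag{A.8}
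$$

**Proof.** First take $R$ as in Lemma 3. Let $t_1<\dots<t_{2N}$ be the positive zeros of $G-\lambda$, and put $a_j=t_{2j}$, $b_j=t_{2j+1}$. We prove (A.8) for fixed $j\le J\le N$.

Let $\tilde K(z)=K'(z)/z=K_{d+2}(z)/d$. Let $\mathcal W_m$ be the space of functions $u(s)=\sum_{k\le m}\gamma_k\tilde K(t_ks)$, and let $\mathcal V_m$ be the subspace on which $\sum_k\gamma_kt_k^{-2}=0$. By Lemma 1 in dimension $d+2$, a nonzero element of $\mathcal W_m$ has at most $m-1$ positive zeros. A nonzero element of $\mathcal V_m$ has at most $m-2$. Indeed, the function $x\mapsto\sum_k\gamma_kt_k^{2x}$ has at most $m-1$ real zeros, one of which is $-1$, and Descartes' rule applies.

Since $K=d\tilde K+z\tilde K'$, we have
$$
t^{-2}\mathcal L[K(s\,\cdot)](t)=(2s^2-d)\tilde K(st)-s\,\partial_s\tilde K(st).
$$
Every $u\in\mathcal V_{2N}$ therefore satisfies
$$
0=\sum_k\gamma_k\frac{G(t_k)-\lambda}{t_k^2}=\sum_{i=1}^Nq_i\big\{(2s_i^2-d)u(s_i)-s_iu'(s_i)\big\}.\tag{A.9}
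$$
List the $s_i$ with $i\ne j$, each of them twice, as $z_1\le\dots\le z_{2N-2}$. For $2\le m\le2N$, choose a nonzero $u_m\in\mathcal V_m$ vanishing at $z_1,\dots,z_{m-2}$. It has no other positive zeros. By (A.9),
$$
2s_j^2-d=s_j(\log|u_{2N}|)'(s_j).
$$

The ratio $u_{m+1}/u_m$ extends analytically to $(0,\infty)$. It is injective, since otherwise a nonzero function $u_{m+1}-\gamma u_m\in\mathcal V_{m+1}$ would have $m$ positive zeros. It is therefore monotone, and it vanishes at $z_{m-1}$. For $m\ge2J$ we have $z_{m-1}>s_j$, so its absolute value is decreasing near $s_j$. Consequently,
$$
(\log|u_{2N}|)'(s_j)\le(\log|u_{2J}|)'(s_j).
$$

Choose a nonzero $\hat u\in\mathcal W_{2J}$ vanishing at $s_1/2,z_1,\dots,z_{2J-2}$. By the same argument, $\hat u/u_{2J}$ is monotone. It vanishes at $s_1/2<s_j$, so $(\log|u_{2J}|)'(s_j)\le(\log|\hat u|)'(s_j)$. Lemma 1(ii), with $T=t_{2J}=a_J$, gives
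$$
s_j(\log|\hat u|)'(s_j)\le\frac{2s_j^2}{s_j^2-s_1^2/4}+\sum_{i\le J,\ i\ne j}\frac{4s_j^2}{s_j^2-s_i^2}+s_ja_J.
$$
The first term is at most $8/3$, which proves (A.8) for this $R$.

Now let $R\to\infty$ through such values, along a subsequence given by Lemma 2(ii). By the proof of Theorem 1, the limit $\pi$ has unbounded support and the limit $G-\lambda$ has infinitely many sign changes. Hence $N\to\infty$, while each $s_j$ and each $t_k$ stays bounded. After a diagonal extraction they all converge, to zeros of $F$ and of $G-\lambda$ respectively.

These limits are positive. By Hurwitz's theorem, each value occurs only finitely often, so both limit sequences tend to infinity. If $s_j=s_{j+1}$ in the limit, with $j$ minimal, then the right side of (A.8) for $J=j+1$ would tend to $-\infty$. So the limits $s_j$ are distinct, and all the stated properties pass to the limit. $\square$

**Lemma 5.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $J\ge1$,*
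$$
a_J\le s_{J+1}+(1+\varepsilon)\sqrt{8J}+C_\varepsilon\sqrt{\log(2+a_J)}.
$$

**Proof.** Put $S=s_{J+1}$ and $x=t-S$. We may assume that $x_0:=a_J-S\ge1$. For $w\in(v/2,v)$ close enough to $v$, the function $w-\mathcal E$ has $2J+1$ distinct zeros $\sigma_i$ in $(0,S)$: one in $(0,s_1)$ and two in each $(s_l,s_{l+1})$, $l\le J$.

Take $B$ and $\Pi$ as in (A.3)–(A.4). Choose a nonzero $u(t)=\sum_i\gamma_iK(\sigma_it)$ vanishing at the $2J$ positive zeros of $\Pi$. By Lemma 1(ii), we may write $u=\Pi H$, with $H>0$ and $0\le H'\le SH$. Since $\mathcal E(\sigma_i)=w$, equations (A.1) and (A.3) give
$$
\int uf_0\,d\mu_{w,B}=\int_{a_J}^\infty\mathbb I_A\,(\mathcal Lu)\,f_0\,dt.\tag{A.10}
$$

The polynomial $\Pi_1(t)=t^{d-1}\Pi(t)$ has degree $m=4J+d-1$. Put $y=\Pi_1e^{-x^2/2}$ and $y_1=\Pi_1'e^{-x^2/2}$. The ratio $uf_0/y$ is proportional to $H(t)e^{-St}$, so it is nonincreasing. Scale $u$ so that this ratio equals one at $a_J$.

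By (A.4), there is no cancellation on the left side of (A.10). Also, the density of $|\mu_{w,B}|$ is at least $\min(v/2,|t-\sqrt{2d+w}|)$. We bound the left side below by its part over $[0,a_J]$, bound the right side above using $H'\le SH$ and $S\le t$, and add the missing integral over $[a_J,\infty)$ to both sides. This yields
$$
\int_0^\infty|y|\min\big(v/2,|t-\sqrt{2d+w}|\big)\,dt\le C\int_{a_J}^\infty t^2(|y|+|y_1|)\,dt.\tag{A.11}
$$

Norms below are taken over $\mathbb R$. Expansion in Hermite functions gives
$$
\|xy\|_2^2+\|y'\|_2^2\le\nu^2\|y\|_2^2,\qquad\nu=\sqrt{2m+1},\tag{A.12}
$$
and the same holds with $\Pi_1$ replaced by any polynomial of degree at most $m$. Hence
$$
\|y\|_\infty^2\le\|y\|_2\|y'\|_2\le\nu\|y\|_2^2\le\nu\|y\|_\infty\|y\|_1.
$$
This gives $\|y\|_\infty\le\nu\|y\|_1$ and $\|y\|_2\le\sqrt\nu\,\|y\|_1$. Since $|\Pi_1|$ is even and $S>0$, at least half of $\|y\|_1$ comes from $t>0$. At most a quarter comes from $|t-\sqrt{2d+w}|<1/(8\nu)$. The left side of (A.11) is therefore at least $\|y\|_2/(Cm)$.

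Iterating (A.12) gives $\|x^ky\|_2\le(2m+2k)^{k/2}\|y\|_2$, and likewise for $y_1$. Moreover, $\|y_1\|_2=\|y'+xy\|_2\le2\nu\|y\|_2$, and $t\le a_Jx$ for $t\ge a_J$. By the Cauchy–Schwarz inequality, for every integer $k\ge3$ the right side of (A.11) is at most
$$
Cm\,a_J^2\,x_0^{5/2-k}(2m+2k)^{k/2}\|y\|_2.
$$
Since $1\le x_0\le a_J$, the two bounds give $x_0\le(Cm^2a_J^5)^{1/k}\sqrt{2m+2k}$, with $C\ge1$. The lemma follows on taking $k=3+\lceil\log(Cm^2a_J^5)/\log(1+\varepsilon/2)\rceil$. $\square$

**Lemma 6.** *As $j\to\infty$, $(2-o(1))s_j\le a_j\le(1+o(1))s_{j+1}$.*

**Proof.** *Step 1.* We show that $c:=\limsup s_j/\sqrt j$ is infinite. Suppose that it is finite.

The function $\Phi(z)=F(\sqrt z)$ is entire and nonzero at the origin, and it has a multiple zero at each $s_j^2$. By (A.2), $|\Phi(z)|\le C(1+|z|)e^{(|z|-{\rm Re}\,z)/4}$. Carleman's formula in the right half-plane (Titchmarsh, 1939, Section 3.7) gives
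$$
\begin{aligned}
2\sum_j\Big(\frac1{s_j^2}-\frac{s_j^2}{T^2}\Big)_+&\le\frac1{2\pi}\int_1^T\Big(\frac1{y^2}-\frac1{T^2}\Big)\log|\Phi(iy)\Phi(-iy)|\,dy\\
&\quad+\frac1{\pi T}\int_{-\pi/2}^{\pi/2}\log|\Phi(Te^{i\vartheta})|\cos\vartheta\,d\vartheta+O(1)\ \le\ \frac{\log T}{4\pi}+O(1).
\end{aligned}
$$
For every $c_1>c$, the left side is at least $2c_1^{-2}\log T-O(1)$. Hence $c^2\ge8\pi$, and in particular $c>5$.

Fix $\varepsilon\in(0,1)$, and let $m\to\infty$ along a sequence with $s_m^2/m\to c^2$. Let $j$ maximize $s_i^2-c^2i-\varepsilon(i-m)^2/m$ over $i\le2m$. Since $\max_{i\le2m}(s_i^2-c^2i)=o(m)$, comparison with $i=m$ shows that $j/m\to1$ and $s_j^2/j\to c^2$. Put $J=\lfloor5j/4\rfloor$ and $e_m=c^2+2\varepsilon(j-m)/m$, so that $e_m\to c^2$. For large $m$ and $i\le J$, maximality gives
$$
s_j^2-s_i^2\ge(j-i)\{e_m-\varepsilon(j-i)/m\}.
$$
The factor in braces exceeds $20$, and both sides have the sign of $j-i$. Taking reciprocals and summing,
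$$
\sum_{i\le J,\ i\ne j}\frac1{s_j^2-s_i^2}\le\sum_{i\le J,\ i\ne j}\Big(\frac1{e_m(j-i)}+\frac\varepsilon m\Big)\le\frac{\log4}{c^2}+2\varepsilon+o(1).
$$
By Lemma 5, $\limsup a_J/\sqrt J\le c+\sqrt8$. Divide (A.8) by $j$, let $m\to\infty$, and then let $\varepsilon\to0$. We obtain
$$
\Big(2-\frac{\sqrt5}2\Big)c^2-\sqrt{10}\,c-4\log4\le0.
$$
The left side equals $0.69\ldots$ at $c=5$ and increases for $c\ge5$. This is a contradiction.

*Step 2.* We show that
$$
s_J\le a_J/2+C\sqrt J.\tag{A.13}
$$
The zeros $\xi_1<\dots<\xi_J$ of the Hermite polynomial $H_J$ satisfy $|\xi_j|\le\sqrt{2J+1}$ and $\xi_j=\sum_{i\ne j}(\xi_j-\xi_i)^{-1}$. Let $j$ maximize $s_i-\xi_i$ over $i\le J$. Then $s_j-s_i\ge\xi_j-\xi_i$, and both sides have the same sign, so $\sum_{i\le J,\,i\ne j}(s_j-s_i)^{-1}\le\xi_j$. Divide (A.8) by $s_j$ and use
$$
\frac{4s_j}{s_j^2-s_i^2}=\frac2{s_j-s_i}+\frac2{s_j+s_i}.
$$
This gives $2(s_j-\xi_j)\le a_J+(2J+d+3)/s_j$. Hence $s_j-\xi_j\le a_J/2+C\sqrt J$ if $s_j\ge\sqrt J$, and the same bound is trivial if $s_j<\sqrt J$. Since $s_J\le\xi_J+s_j-\xi_j$, (A.13) follows.

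*Step 3.* Lemma 5 implies $a_J\le\frac98s_{J+1}+C\sqrt J$. With (A.13), this gives $s_{J+1}\ge\frac{16}9s_J-C_0\sqrt J$ for some constant $C_0$. If $s_J\ge4C_0\sqrt J$, then
$$
s_{J+1}\ge\tfrac32s_J\ge4C_0\sqrt{J+1}.
$$
By Step 1 the condition holds for some $J$, hence for all larger $J$. So $s_J$ grows geometrically and $\sqrt J=o(s_J)$. The lemma now follows from (A.13) and Lemma 5. $\square$

**Proof of Theorem 2.** By Lemma 6, both $a_{j+1}/a_j$ and $s_{j+1}/s_j$ are at least $2-o(1)$. Let $\varphi$ be the standard normal density. The usual expansion of $K(z)=\Gamma(d/2)(2/z)^{d/2-1}I_{d/2-1}(z)$ gives
$$
0\le1-\frac{K'(z)}{K(z)}\le\frac Cz\quad(z>0),\qquad f_s(t)\sim(t/s)^{(d-1)/2}\varphi(t-s)\quad(st\to\infty).\tag{A.14}
$$
Taking $s=a_j$ in (A.7) therefore shows that $b_j-a_j=O(a_j^{-2})$.

Consider
$$
\mathcal E(s)=\int_A\Big(2st\frac{K'(st)}{K(st)}-t^2\Big)f_s(t)\,dt\qquad\text{as }s\to\infty,
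$$
and let $a_i$ be the left endpoint closest to $s$. The range $|t-s|>s/10$ contributes $o(1)$, by (2.1) and Gaussian tail bounds. Only $[a_i,b_i]$ can meet the remaining range. There the integrand is $O(a_i^2\varphi(t-s))$, and it is asymptotic to $a_i^2\varphi(s-a_i)$ when $s-a_i$ is bounded. Hence
$$
\mathcal E(s)=a_i^2(b_i-a_i)\,\varphi(s-a_i)+o(1).\tag{A.15}
$$
At $s=s_{j+1}$ the left side equals $v$, so $s_{j+1}-a_i=O(1)$. Lemma 6 then forces $i=j$ for large $j$. At $s=a_j$ the left side is at most $v$. Comparing these two cases gives
$$
s_{j+1}-a_j\to0,\qquad a_j^2(b_j-a_j)\to\sqrt{2\pi}\,v.\tag{A.16}
$$
In particular, for large $j$ the intervals $[a_j,b_j]$ are nondegenerate and disjoint, so they are the components of $A$.

It remains to compare $a_j$ with $2s_j$. Give $(s,\omega)$ the law proportional to $e^{ts\omega_1-s^2/2}d\pi(s)\,d\omega$. Then $\zeta=s\omega_1$ has mean $(\log h)'(t)$ and variance $(\log h)''(t)$, and
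$$
2(\log h)'(t)-t=\frac{G(t)}{t\,h(t)}.
$$
Take $t=a_j$. The function $th(t)$ increases to infinity, while $G(a_j)=\lambda>0$ and $G'(a_j)\le0$. So the right side is $o(1)$ and has a nonpositive derivative at $a_j$. Thus $\zeta$ has mean $a_j/2+o(1)$ and variance at most $1/2$.

By (A.14), ${\rm E}[\zeta\mid s]=sK'(st)/K(st)=s+O(1/t)$, uniformly in $s$. Hence $s$ has mean $\bar s=a_j/2+o(1)$ and, for large $j$, variance at most one. Some $s_i$ therefore lies within distance one of $\bar s$. All other atoms are at distance at least $a_j/C$ from $s_i$, so
$$
|\bar s-s_i|\le\frac C{a_j}\,{\rm E}[(s-s_i)^2]\to0.
$$
Thus $a_j=2s_i+o(1)$. Lemma 6 gives $i\ge j$, and (A.16) gives $i\le j$. Combining $a_{j+1}=2s_{j+1}+o(1)$ with (A.16), we find that $\epsilon_j:=a_{j+1}-2a_j\to0$. So $a_j/2^j$ has a finite limit $\rho$, and
$$
a_j-\rho2^j=-\sum_{k\ge0}2^{-k-1}\epsilon_{j+k}\to0.
$$
Since $a_j\to\infty$, we have $\rho>0$. The remaining claims follow from (A.15), (A.16) and $F(s_{j+1})=0$. $\square$

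### A.4 Proof of Theorem 3

We have $t_\alpha^2/d\to1$. For $x\in(0,1)$, Cramér's theorem gives ${\rm P}[\chi^2_d\le xd]=(xe^{1-x})^{d/2+o(d)}$. Together with (A.5), this yields $\liminf v^{2/d}\ge\sqrt e/2$.

For the upper bound, let $d$ be large enough that $t_\alpha<T:=\sqrt{2d}$, and put
$$
\psi(t)=\begin{cases}1,&t\le t_\alpha,\\ (t_\alpha/t)^d\,e^{(t^2-t_\alpha^2)/4},&t_\alpha\le t\le T,\\ \psi(T)\,(T+1-t)_+,&t\ge T.\end{cases}
$$
This function is continuous and nonincreasing, and it meets the level constraint. Integrating by parts in (A.1), as in Stein (1981), gives
$$
\mathcal E_\psi(s)=\int_0^\infty\big\{(t^2-2d)\psi(t)-2t\psi'(t)\big\}f_s(t)\,dt.
$$
The term in braces is negative on $(0,t_\alpha)$, zero on $(t_\alpha,T)$, and at most $(4T+3)\psi(T)$ beyond $T$. Therefore
$$
v\le(4\sqrt{2d}+3)\Big(\frac{t_\alpha^2}{2d}\Big)^{d/2}e^{(2d-t_\alpha^2)/4}=(\sqrt e/2)^{d/2+o(d)}.
$$

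For the chi-square test, take $s^2=\kappa d$ with $\kappa>3/4$. For $d\ge2$, an inequality of Amos (1974) gives
$$
\frac{K'(z)}{K(z)}=\frac{I_{d/2}(z)}{I_{d/2-1}(z)}\ge\frac z{d/2+\sqrt{d^2/4+z^2}}.
$$
Uniformly in $t\le t_\alpha$, it follows that
$$
2st\frac{K'(st)}{K(st)}-t^2\ge t^2\big(\sqrt{1+4\kappa}-2+o(1)\big),
$$
and $\sqrt{1+4\kappa}>2$. So for fixed $x\in(1/2,1)$ and large $d$, we have $v_\chi\ge{\rm P}[d/2<\|X\|^2<xd]$.

Here $\|X\|^2$ is distributed as a sum of $d$ independent copies of $(Z+\sqrt\kappa)^2$, with $Z$ standard normal. By Cramér's theorem,
$$
\liminf_{d\to\infty}\frac{\log v_\chi}d\ge-\sup_{y\ge0}\Big\{-xy+\tfrac12\log(1+2y)+\frac{\kappa y}{1+2y}\Big\}.
$$
The supremum is continuous in $(x,\kappa)$. At $(1,3/4)$ it is attained at $y=1/4$ and equals $\frac12\log\frac32-\frac18$. Letting $x\uparrow1$ and $\kappa\downarrow3/4$ completes the proof. $\square$
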